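\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=60pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\overline{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Recursive computation of the invariant distributions of censored jump processes:\\
The optimal growth of test functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast a test function may grow when the invariant distribution of a censored jump process is computed with the decreasing step Euler scheme. Pag\`es and Rey reached exponential growth for the Milstein scheme of a Brownian diffusion, but only polynomial growth for censored jumps. We keep their growth and weak mean reversion assumptions, for $V(x)=1+|x|^2$, and we assume that the generator applied to $\exp(\lambda V^p)$ is bounded above. For every non-increasing step sequence, we give a growth criterion which is optimal in this class, apart from a critical case. For the steps $n^{-\theta}$, $0<\theta<1$, the empirical averages of $\exp(\mu V^p)$ are almost surely bounded if $\mu<\lambda/s^*$, where
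\[
s^*=\max_{m\in\N}\;9^{pm}\,\frac{1-(m+1)\theta}{1-\theta},
\]
and they converge under continuity and uniqueness assumptions. The constant $s^*$ cannot be lowered. For instance, for a Metropolis jump process with standard Gaussian invariant law and $\theta=1/3$, the averages of $e^{\mu|x|^2}$ tend to infinity for every $\mu>1/9$. If all step sequences are allowed, no superpolynomial growth can be guaranteed.
\end{abstract}

\section{Introduction}

In this paper, we look for the largest class of test functions that can be used in the recursive computation of the invariant distribution $\nu$ of a process with censored jumps, that is, with a jump intensity which depends on the position. The method consists in simulating one path $(\X_n)_{n\in\N}$ of an Euler scheme with steps $\gamma_n\downarrow0$ and in approximating $\nu$ by
\begin{equation}\label{eq:nu}
\nu_n=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_k\,\delta_{\X_{k-1}},\qquad \Gamma_n=\sum_{k=1}^n\gamma_k .
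\end{equation}
In view of the Birkhoff ergodic theorem, one may hope that $\nu_n(f)\to\nu(f)$ $a.s.$ as soon as $f$ is slightly smaller than a Lyapunov function of the process. We show that, beyond polynomial growth, this can fail by a wide margin, and we compute the margin.

The algorithm (\ref{eq:nu}) is due to Lamberton and Pag\`es \cite{LP02,LP03}, who treated Brownian diffusions and test functions with polynomial growth. Lemaire \cite{Lem} extended their result to exponential growth. Panloup \cite{Pan} treated L\'evy driven equations, for polynomial growth. Pag\`es and Rey built an abstract framework in \cite{PR20} and gave two applications of it in \cite{PR}. The first one is the Milstein scheme. Starting from a Lyapunov function $\exp(\lambda V^p)$, with $V$ essentially quadratic and $p\leqslant1/2$, they obtain test functions of order $\exp(\lambda V^p/s)$, up to a polynomial factor \cite[Theorem 3.2]{PR}. For $\gamma_n=n^{-\theta}$ with $\theta$ small, their conditions allow $s$ to be close to $1$. The second one is the Euler scheme of a censored jump process, for which they obtain polynomial growth only \cite[Theorem 3.3]{PR}.

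Later work on decreasing step schemes with jumps concerns concentration inequalities for coboundaries \cite{GHL} or the convergence of the marginal laws in total variation \cite{BQ}. To our knowledge, the exponential case has not been treated. On the negative side, it is known that a discretization can destroy exponential moments when the drift is superlinear \cite{HJW}, and that a linear recursion with random coefficients can have power tails \cite{Kes}. General lower bounds on the invariant tails of constant step schemes are given in \cite{BMR}. These results concern expectations or homogeneous chains. They do not decide the $a.s.$ behavior of (\ref{eq:nu}), since a rare event which makes an expectation infinite may stop occurring when the step decreases.

The obstruction that we study is the following. The scheme freezes the position $x$ during one step, so that two jumps $y_1,y_2$ which fall in the same step lead to
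\[
x+y_1+y_2=(x+y_1)+(x+y_2)-x .
\]
A jump from $x$ to $-x$ leaves every radial Lyapunov function unchanged, but two such jumps in one step send the scheme to $-3x$. This can happen at a rate of order $\gamma_n$ per unit of time. Heuristically, if the process visits the level $r$ at rate $\exp(-\lambda r^{2p})$, then the scheme reaches $3^mr$ before time $\Gamma_n$ as soon as $\Gamma_n\gamma_n^m\exp(-\lambda r^{2p})\gg1$.

We prove that this scenario is the worst one. Let $V(x)=1+|x|^2$. Assume the growth control and the weak mean reversion of \cite{PR}, and assume that the generator applied to $\exp(\lambda V^p)$ is bounded above. Theorem \ref{th:main} bounds $\nu_n(f)$ under an explicit growth criterion, for every $p>0$ and every non-increasing step sequence. A Brownian part and infinite jump activity are allowed. Theorem \ref{th:sharp} gives one process for which the criterion is sharp for all step sequences at once. For $\gamma_n=n^{-\theta}$, $0<\theta<1$, the frontier is $\exp(\lambda V^p/s^*)$, with
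\begin{equation}\label{eq:sstar}
s^*=s^*(p,\theta)=\max_{m\in\N}\;9^{pm}\,\frac{1-(m+1)\theta}{1-\theta}.
\end{equation}
Thus $s^*(1,\frac12)=1$, $s^*(1,\frac13)=\frac92$ and $s^*(1,\frac14)=27$. In contrast with the Milstein scheme, $s^*\to+\infty$ as $\theta\to0$, for every $p>0$. For $p>1/2$, Theorem \ref{th:metro} shows that the same loss occurs for a random walk Metropolis process, whose jumps are additive and depend on the position only through the censoring. Finally, Theorem \ref{th:poly} shows that the polynomial class of \cite{Pan,PR} cannot be replaced by a superpolynomial one without requiring the steps to decrease fast enough. We do not decide what happens exactly on the frontier.

The recursive control used in \cite{PR20,PR} does not hold in general for $\exp(\lambda V^p)$, however small the step. The main point of the proof is to build a Lyapunov function which depends on the step and which does satisfy it.

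Section \ref{sec:gen} contains the general bound and Section \ref{sec:opt} contains the examples.

\section{Convergence beyond polynomial growth - A general bound}\label{sec:gen}

\subsection{Presentation of the framework}

\subsubsection{Notations}
We fix $p>0$ and $\lambda>0$, and we define on $\R^d$
\[
V(x)=1+|x|^2,\qquad W(x)=\exp(\lambda V(x)^p).
\]
We write $\N=\{0,1,\ldots\}$ and $\log_+=0\vee\log$. The norm $|D^if|$ is the operator norm, and $\mathcal C^\infty_K$ is the space of smooth functions with compact support. The letter $C$ denotes a positive deterministic constant which may change from line to line. It never depends on the position, on the time index, or on the parameters $\gamma$ and $h$ below.

\subsubsection{Construction of the random measures}
Let $(F,\pi)$ be a $\sigma$-finite measure space. Let $\widetilde N$ be a compensated Poisson measure on $\R_+\times F\times\R_+$ with intensity $dt\,\pi(dz)\,dv$, and let $B$ be an independent Brownian motion. For measurable coefficients $b,\sigma,c$ and $\zeta\geqslant0$, we consider the equation
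\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t+\int_{F\times\R_+}c(z,X_{t^-})\one_{v\leqslant\zeta(z,X_{t^-})}\widetilde N(dt,dz,dv).
\]
Let $(F_\gamma)_{\gamma>0}$ be measurable subsets of $F$, which describe the jumps that are simulated, and let $F_0=F$. For $\gamma\geqslant0$, let $K_\gamma(x,\cdot)$ be the image of $\one_{F_\gamma}(z)\zeta(z,x)\pi(dz)$ under $z\mapsto c(z,x)$, and let
\[
A_\gamma f(x)=\langle b,\nabla f\rangle(x)+\tfrac12\Tr[\sigma\sigma^*D^2f](x)+\int\big(f(x+y)-f(x)-\langle\nabla f(x),y\rangle\big)K_\gamma(x,dy).
\]
We write $K=K_0$. The generator of the equation is $A=A_0$.

A \emph{step sequence} is a positive non-increasing sequence $(\gamma_n)_{n\geqslant1}$ such that $\gamma_n\to0$ and $\Gamma_n\to+\infty$. The Euler scheme starts from any $\X_0$ independent of the noise, and
\begin{align*}
\X_{n+1}=\X_n&+\gamma_{n+1}b(\X_n)+\sigma(\X_n)(B_{\Gamma_{n+1}}-B_{\Gamma_n})\\
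&+\int_{\Gamma_n}^{\Gamma_{n+1}}\!\int_{F_{\gamma_{n+1}}\times\R_+}c(z,\X_n)\one_{v\leqslant\zeta(z,\X_n)}\widetilde N(dt,dz,dv).
\end{align*}
For $\sigma=0$, this is the scheme of \cite{PR} with parameter $q=1$, and our $b$ is their compensated drift $\tilde b_1$. We denote by $Q_\gamma$ the transition kernel of a step of length $\gamma$, and by $\widetilde A_\gamma=(Q_\gamma-I)/\gamma$ the pseudo-generator. The measures $\nu_n$ are defined by (\ref{eq:nu}).

\subsubsection{Assumptions}

\paragraph{Growth control and mean reversion.}
We say that $\mathcal H(p,\lambda)$ holds if there exist $\alpha>0$, $\beta\in\R$ and a Borel function $\phi$ on $[1,+\infty)$, with $1\leqslant\phi(v)\leqslant v$ and $\lim_{v\to+\infty}\phi(v)=+\infty$, such that
\begin{align*}
\mathfrak B(\phi)\quad&\equiv\qquad |b|^2+\Tr[\sigma\sigma^*]+\int|y|^2K(\cdot,dy)\leqslant C\,\phi\circ V,\\
\mathcal R(\alpha,\beta,\phi)\quad&\equiv\qquad AV\leqslant\beta-\alpha\,\phi\circ V,\\
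\mathcal W(p,\lambda)\quad&\equiv\qquad \sup_{x\in\R^d}AW(x)<+\infty .
\end{align*}
For $\sigma=0$, the first two lines are the assumptions $\mathfrak B_1(\phi)$, $\mathcal H^1(\phi,V)$ and $\mathcal R_{1,1}$ of \cite{PR}. The third line includes the finiteness of the integral which defines $AW$.

\paragraph{Size of the jumps.}
The next assumption is empty when $\Lambda=3$:
\[
\mathcal J(\Lambda)\quad\equiv\qquad \Lambda=3,\quad\text{or}\quad\Lambda\in(1,3)\text{ and }\sup_{z\in F}|c(z,x)|\leqslant C+\kappa|x|\text{ for some }\kappa\in[0,\Lambda-1).
\]
It implies that there exists $v_0\geqslant1$ such that, for every $x$, every $k\geqslant2$ and all $y_i=c(z_i,x)$,
\begin{equation}\label{eq:amp}
V(x+y_1+\cdots+y_k)\leqslant\Lambda^{2(k-1)}\max\big(v_0,V(x),V(x+y_1),\ldots,V(x+y_k)\big).
\end{equation}
Indeed, for $\Lambda=3$ we write $x+\sum_i y_i=\sum_i(x+y_i)-(k-1)x$ and use $2k-1\leqslant3^{k-1}$. For $\Lambda<3$, we have $|y_i|\leqslant(\Lambda-1)\sqrt{v_0\vee V(x)}$ if $v_0$ is large. We then use that $\sqrt V$ is $1$-Lipschitz and that $1+(k-1)(\Lambda-1)\leqslant\Lambda^{k-1}$.

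\paragraph{Identification of the limit.}
We say that $\mathcal U$ holds if:
\begin{enumerate}[label=\textbf{\roman*.}]
\item $Ag$ is continuous for every $g\in\mathcal C^\infty_K$.
\item $r_\gamma(x):=\int_{F\setminus F_\gamma}|c(z,x)|^2\zeta(z,x)\pi(dz)$ tends to $0$ locally uniformly as $\gamma\to0$.
\item There is exactly one probability $\nu$ such that $\nu(V)<+\infty$ and $\nu(Ag)=0$ for every $g\in\mathcal C^\infty_K$.
\end{enumerate}
The last equation is the usual infinitesimal characterization of invariant distributions (see \cite[Section 4.9]{EK}).

\subsection{Main result}

For $s>0$ and $n$ large enough to have $\gamma_n<1$, we define the radius
\begin{equation}\label{eq:R}
R_n(s)=\max_{m\in\N}\;\Lambda^m\Big(\frac1\lambda\log_+\big(\Gamma_n^s\gamma_n^m\big)\Big)^{1/(2p)}.
\end{equation}
Only the integers $m\leqslant s\log\Gamma_n/\log(1/\gamma_n)=o(\log\Gamma_n)$ contribute to the maximum. Hence
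\begin{equation}\label{eq:Rsmall}
R_n(s)\to+\infty\qquad\text{and}\qquad R_n(s)=\Gamma_n^{o(1)} .
\end{equation}

\begin{theorem}\label{th:main}
Assume $\mathcal H(p,\lambda)$ and $\mathcal J(\Lambda)$, and let $(\gamma_n)$ be a step sequence. Let $f$ be a Borel function such that, for some $s>1$,
\begin{equation}\label{eq:crit}
\sup_{|x|\leqslant R_n(s)}|f(x)|=O(\Gamma_n).
\end{equation}
\begin{enumerate}[label=\textbf{\Alph*.}]
\item There exist deterministic constants $\delta,C>0$ such that $\limsup_n\nu_n(|f|^{1+\delta})\leqslant C$ $a.s.$
\item If moreover $\mathcal U$ holds and $f$ is continuous, then $f\in L^1(\nu)$ and $\nu_n(f)\to\nu(f)$ $a.s.$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume $\mathcal H(p,\lambda)$. The conclusions of Theorem \ref{th:main} hold for a locally bounded Borel function $f$ in each of the following cases.
\begin{enumerate}[label=\textbf{\Alph*.}]
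\item The step sequence is arbitrary and $f$ has polynomial growth.
\item $\gamma_n=\gamma_1n^{-\theta}$ with $\theta\in(0,1)$, and $f=O(\exp(\mu V^p))$ with $\mu<\lambda/s^*(p,\theta)$ (see (\ref{eq:sstar})).
\item $\gamma_n=\gamma_1n^{-\theta}$ with $\theta\in(0,1)$, the function $\sup_z|c(z,x)|$ is locally bounded and is $o(|x|)$ at infinity, and $f=O(\exp(\mu V^p))$ with $\mu<\lambda$.
\item $\gamma_n=(\log(n+2))^{-\theta}$ with $\theta>0$, and $f(x)=O(|x|^{\mu\log\log|x|})$ at infinity with $\mu<\theta/\log3$.
\end{enumerate}
\end{corollary}

\begin{remark}
By Bernoulli's inequality, $s^*(p,\theta)=1$ if and only if the term $m=1$ in (\ref{eq:sstar}) is at most $1$, that is, $\theta\geqslant(9^p-1)/(2\cdot9^p-1)$. For $p=1$, this reads $\theta\geqslant8/17$.
\end{remark}

\begin{remark}\label{rk:weights}
Let $\nu_n^\eta=H_n^{-1}\sum_{k\leqslant n}\eta_k\delta_{\X_{k-1}}$, where $H_n=\sum_{k\leqslant n}\eta_k\to+\infty$ and $w_k=\eta_k/\gamma_k$ is positive and non-increasing. An Abel transform gives
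\[
H_n\nu_n^\eta=\sum_{k<n}(w_k-w_{k+1})\Gamma_k\nu_k+w_n\Gamma_n\nu_n .
\]
So $\nu_n^\eta$ is a convex combination of the $\nu_k$ in which the coefficient of each fixed $\nu_k$ tends to $0$. Consequently, Theorem \ref{th:main} holds for $\nu_n^\eta$, and so does every statement $\nu_n(f)\to+\infty$ of Section \ref{sec:opt}. Such weights do not move the frontier.
\end{remark}

\subsection{Recursive control}

In this part, we assume $\mathcal H(p,\lambda)$ and $\mathcal J(\Lambda)$. We first check that the truncation of the jumps is harmless.

\begin{lemma}\label{lem:trunc}
For every $\gamma\geqslant0$, we have $A_\gamma V\leqslant\beta-\alpha\,\phi\circ V$ and $A_\gamma W\leqslant C$.
\end{lemma}

\begin{proof}
Since $V$ is convex, $A_\gamma V\leqslant AV$. Write $W(x)=w(|x|)$. The function $w$ is increasing, it is convex on some half-line $[r_1,+\infty)$, and $rw'(r)/w(r)\to+\infty$. If $r=|x|$ is large enough, then for every $z\in\R^d$,
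\[
W(x)+\langle\nabla W(x),z-x\rangle\leqslant w(r)+w'(r)(|z|-r)\leqslant W(z).
\]
The last inequality follows from convexity when $|z|\geqslant r_1$, and its left-hand side is negative when $|z|<r_1$. Hence $A_\gamma W\leqslant AW$ outside a ball. Moreover $D^2W\geqslant-CI_d$ on $\R^d$, so that $A_\gamma W\leqslant AW+C\int|y|^2K(\cdot,dy)$. This is bounded above on the ball.
\end{proof}

We now fix $\epsilon\in(0,1/2]$, on which the constants may depend. For $h\in(0,1/e]$ and $v\geqslant1$, we set $L=\log(1/h)$ and
\[
T_h(v)=\sum_{m\geqslant0}h^m\exp\big(-\lambda(\Lambda^{-2m}v)^p\big),\qquad\psi_h(v)=T_h(v)^{\epsilon-1}v^\epsilon,\qquad\Psi_h=\psi_h\circ V.
\]
The function $T_h$ is the tail suggested by the scenario of the introduction when the step is $h$. Since $e^{-\lambda v^p}\leqslant T_h(v)\leqslant2$, the increasing function $\psi_h$ satisfies
\begin{equation}\label{eq:psibound}
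\tfrac12\leqslant\psi_h(v)\leqslant v\,e^{\lambda v^p}.
\end{equation}

\begin{lemma}\label{lem:psi}
There exists $h_0>0$ such that the following properties hold for every $h\leqslant h_0$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item $\psi_h(\Lambda^2v)\leqslant3h^{\epsilon-1}\psi_h(v)$ for $v\geqslant1$.
\item $\psi_h(u)/u^2\leqslant C\psi_h(v)/v^2$ for $1\leqslant u\leqslant v$.
\item $|D^i\Psi_h|\leqslant CL^iV^{-i/2}\Psi_h$ for $1\leqslant i\leqslant4$.
\item $A_\gamma\Psi_h\leqslant V^{-1}\Psi_h\,(C-\epsilon\alpha\,\phi\circ V)$ for every $\gamma\geqslant0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point A follows from $\Lambda^{2\epsilon}\leqslant3$ and from the identity
\[
T_h(\Lambda^2v)=\exp(-\lambda\Lambda^{2p}v^p)+hT_h(v).
\]
The same identity gives $T_h(\Lambda^2v)\leqslant\big(e^{-\lambda(\Lambda^{2p}-1)v^p}+h\big)T_h(v)$. For suitable $h_0$ and $v_1$, this is at most $\Lambda^{-8}T_h(v)$ when $h\leqslant h_0$ and $v\geqslant v_1$. Then $\psi_h(\Lambda^2v)\geqslant\Lambda^4\psi_h(v)$ for $v\geqslant v_1$. Iterating, and using that $\psi_h$ is increasing, we obtain point B with $C=\Lambda^4v_1^2$.

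We prove point C. Let $t=\log v$, $\vartheta=\Lambda^{-2p}<1$ and $u_m=\lambda\vartheta^mv^p$. Since $\partial_tu_m=pu_m$, we have
\[
|\partial_t^iT_h|\leqslant C\sum_{m\geqslant0}(1+u_m)^ih^me^{-u_m}.
\]
The indices such that $(1-\vartheta)u_m\leqslant2L$ contribute at most $CL^iT_h$. For the other ones, we compare with the next term of the series:
\[
(1+u_m)^ih^me^{-u_m}=(1+u_m)^ie^{L-(1-\vartheta)u_m}\,h^{m+1}e^{-u_{m+1}}\leqslant Ch^{m+1}e^{-u_{m+1}}.
\]
Thus $|\partial_t^iT_h|\leqslant CL^iT_h$, and the chain rule gives $|\partial_t^i\psi_h|\leqslant CL^i\psi_h$. We conclude with $|D^i\log V|\leqslant CV^{-i/2}$.

We prove point D. The function $G(u)=-\log\sum_mh^me^{-\vartheta^mu}$ is concave, with $0\leqslant G'\leqslant1$, and $\Psi_h=e^{(1-\epsilon)G(\log W)}V^\epsilon$. Fix $x$ and let $a=(1-\epsilon)G'(\log W(x))\in[0,1-\epsilon]$. By concavity and by the inequality of arithmetic and geometric means, for every $z$,
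\[
\frac{\Psi_h(z)}{\Psi_h(x)}\leqslant\Big(\frac{W(z)}{W(x)}\Big)^a\Big(\frac{V(z)}{V(x)}\Big)^\epsilon\leqslant a\frac{W(z)}{W(x)}+\epsilon\frac{V(z)}{V(x)}+1-a-\epsilon ,
\]
with equality at $z=x$. The positive maximum principle yields
\[
\frac{A_\gamma\Psi_h(x)}{\Psi_h(x)}\leqslant a\frac{A_\gamma W(x)}{W(x)}+\epsilon\frac{A_\gamma V(x)}{V(x)}.
\]
It remains to use Lemma \ref{lem:trunc} and $V\leqslant CW$.
\end{proof}

One step of the scheme is an increment of a L\'evy process. The next lemma estimates such an increment.

\begin{lemma}\label{lem:step}
Let $Z$ be a L\'evy process started at $0$, with generator
\[
\LL g(z)=\langle b,\nabla g(z)\rangle+\tfrac12\Tr[\Sigma D^2g(z)]+\int\big(g(z+y)-g(z)-\langle\nabla g(z),y\rangle\big)K(dy),
\]
where $|b|^2+\Tr\Sigma+\int|y|^2K(dy)\leqslant\varsigma^2$. Let $M>0$, and let $H>0$ be a $\mathcal C^4$ function with $|D^iH|\leqslant M^iH$ on $\R^d$ for $1\leqslant i\leqslant4$. Let $x\in\R^d$, $\Theta\geqslant1$ and $\omega\geqslant M\varsigma+3M^2\varsigma^2$. Assume that $\LL H(x)\leqslant\omega H(x)$ and that, for every $k\geqslant2$,
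\begin{equation}\label{eq:Hamp}
H(x+y_1+\cdots+y_k)\leqslant\Theta^{k-1}\Big(H(x)+\sum_{i=1}^kH(x+y_i)\Big)\qquad K^{\otimes k}\text{-}a.e.
\end{equation}
If $\gamma\omega\Theta\leqslant1$, then, with a universal constant $C$,
\[
\E[H(x+Z_\gamma)]\leqslant H(x)+\gamma\LL H(x)+C\Theta\omega^2\gamma^2H(x).
\]
\end{lemma}

\begin{proof}
Let $K'$ be the restriction of $K$ to $\{|y|>1/M\}$. Its mass $q$ satisfies $q\leqslant M^2\varsigma^2\leqslant\omega$. The process $Z$ is the sum of a compound Poisson process with L\'evy measure $K'$ and of an independent L\'evy process $S$. The latter has jumps bounded by $1/M$, and its drift $b-\int yK'(dy)$ has norm at most $\varsigma+M\varsigma^2$. Let $\LL_0$ be the generator of $S$.

We have $H(z+y)\leqslant eH(z)$ for $|y|\leqslant1/M$. Hence, if $|D^ig|\leqslant M^iH$ for $i=1,2$, Taylor's formula gives
\[
|\LL_0g|\leqslant\big(M\varsigma+M^2\varsigma^2+\tfrac e2M^2\varsigma^2\big)H\leqslant\omega H.
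\]
The operator $\LL_0$ commutes with derivatives. We deduce that $|D^i\LL_0H|\leqslant\omega M^iH$ for $i=0,1,2$, and then that $|\LL_0^2H|\leqslant\omega^2H$. Dynkin's formula applies, because $H$ has at most exponential growth and $S$ has all exponential moments. It gives, for every $z$,
\[
\E[H(z+S_\gamma)]\leqslant e^{\omega\gamma}H(z),\qquad\E[H(x+S_\gamma)]\leqslant H(x)+\gamma\LL_0H(x)+\tfrac e2\omega^2\gamma^2H(x).
\]
Let $I=\int H(x+y)K'(dy)$. Since $\LL H(x)=\LL_0H(x)+I-qH(x)$, we have $I\leqslant3\omega H(x)$. We now condition on the number of large jumps:
\[
\E[H(x+Z_\gamma)]=e^{-q\gamma}\sum_{k\geqslant0}\frac{\gamma^k}{k!}\int\E[H(x+y_1+\cdots+y_k+S_\gamma)]\,K'(dy_1)\cdots K'(dy_k).
\]
The terms $k=0$ and $k=1$ add up to at most
\[
e^{-q\gamma}\Big(H(x)+\gamma\LL_0H(x)+\tfrac e2\omega^2\gamma^2H(x)+\gamma e^{\omega\gamma}I\Big)\leqslant H(x)+\gamma\LL H(x)+C\omega^2\gamma^2H(x).
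\]
By (\ref{eq:Hamp}) and $\gamma\omega\Theta\leqslant1$, the term of index $k\geqslant2$ is at most
\[
e\,\frac{\gamma^k}{k!}\Theta^{k-1}\big(q^kH(x)+kq^{k-1}I\big)\leqslant e\,\frac{1+3k}{k!}\,\Theta\omega^2\gamma^2H(x).
\]
We sum over $k$ to conclude.
\end{proof}

\begin{proposition}\label{prop:RC}
There exists $h_0\in(0,1/e]$ such that, for $0<\gamma\leqslant h\leqslant h_0$,
\[
\widetilde A_\gamma\Psi_h\leqslant\frac{\Psi_h}{V}\Big(C-\frac{\epsilon\alpha}2\,\phi\circ V\Big)\qquad\text{and}\qquad\widetilde A_\gamma V\leqslant\beta-\frac\alpha2\,\phi\circ V.
\]
\end{proposition}

\begin{proof}
The second bound follows from $\widetilde A_\gamma V=A_\gamma V+\gamma|b|^2$, Lemma \ref{lem:trunc} and $\mathfrak B(\phi)$.

For the first one, fix $x$ and write $v=V(x)$. We apply Lemma \ref{lem:step} to the characteristics $b(x)$, $\sigma\sigma^*(x)$, $K_\gamma(x,\cdot)$ and to the function $H=\Psi_h+\Psi_h(x)$. We take
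\[
\varsigma^2=C_1\phi(v),\qquad M=C_2Lv^{-1/2},\qquad\omega=C_3L^2\sqrt{\phi(v)/v},\qquad\Theta=C_4h^{\epsilon-1},
\]
where $C_1,\ldots,C_4$ are large constants, chosen in this order.

Let us check the assumptions, using Lemma \ref{lem:psi}. If $V(z)\geqslant v$, point C gives $|D^iH(z)|\leqslant M^i\Psi_h(z)$. If $V(z)\leqslant v$, points C and B give, for $1\leqslant i\leqslant4$,
\[
|D^iH(z)|\leqslant CL^iV(z)^{2-i/2}\,\frac{\Psi_h(z)}{V(z)^2}\leqslant M^i\Psi_h(x).
\]
So $|D^iH|\leqslant M^iH$ everywhere. The lower bound on $\omega$ holds because $\phi(v)\leqslant v$. By point D and $\phi\geqslant1$, we have $\LL H(x)=A_\gamma\Psi_h(x)\leqslant C\Psi_h(x)/v\leqslant\omega H(x)$. Condition (\ref{eq:Hamp}) follows from (\ref{eq:amp}) and point A, since $\psi_h(v_0)\leqslant C\Psi_h(x)$ by (\ref{eq:psibound}). Finally, $\gamma\omega\Theta\leqslant Ch^\epsilon L^2\leqslant1$ if $h_0$ is small.

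Since $H(x)=2\Psi_h(x)$, we obtain
\[
\widetilde A_\gamma\Psi_h(x)\leqslant A_\gamma\Psi_h(x)+Ch^\epsilon L^4\,\frac{\phi(v)}v\,\Psi_h(x).
\]
We decrease $h_0$ so that $Ch^\epsilon L^4\leqslant\epsilon\alpha/2$ for $h\leqslant h_0$, and we apply point D.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

We choose $\epsilon\in(0,1/2]$ such that $s_1:=(1-\epsilon)^2s>1$, and then $\delta>0$ such that $1+2\delta<s_1$. We write $R_n=R_n(s)$, and we denote by $(\mathcal F_k)$ the filtration of the scheme.

\paragraph{Step 1. Decomposition into cycles.}
By Proposition \ref{prop:RC} and (\ref{eq:psibound}), there is a ball $\BB$ such that, for $\gamma\leqslant h\leqslant h_0$,
\begin{equation}\label{eq:drift}
Q_\gamma\Psi_h\leqslant\Psi_h+C\gamma\one_{\BB}\quad\text{on }\R^d,\qquad Q_\gamma V\leqslant V-\gamma\quad\text{outside }\BB.
\end{equation}
Fix $n_0$ with $\gamma_{n_0}\leqslant h_0$. Let $k\geqslant n_0$, and let $\tau$ be the first index $l\geqslant k$ with $\X_l\in\BB$. The second inequality and optional stopping give
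\begin{equation}\label{eq:return}
\E[\Gamma_\tau-\Gamma_k\mid\mathcal F_k]\leqslant V(\X_k).
\end{equation}
The following stopping times are therefore $a.s.$ finite:
\[
\tau_0=\inf\{k\geqslant n_0:\X_k\in\BB\},\qquad\tau_{j+1}=\inf\{k:\Gamma_k\geqslant\Gamma_{\tau_j}+1,\ \X_k\in\BB\}.
\]
They satisfy $\Gamma_{\tau_j}\geqslant j$. Cycle $j$ is the set of indices $\tau_j\leqslant k<\tau_{j+1}$. We set
\[
\mathcal G_j=\mathcal F_{\tau_j},\qquad Y_j=\sum_{\tau_j\leqslant k<\tau_{j+1}}\gamma_{k+1}|f(\X_k)|^{1+\delta}.
\]

\paragraph{Step 2. Height of a cycle.}
Let $n$ be large and let $h=\gamma_n$. If $|x|>R_n$, then by (\ref{eq:R}) the $m$-th term of $T_h(V(x))$ is at most $\Gamma_n^{-s}$. It is also at most $h^m$, and hence at most $\Gamma_n^{-(1-\epsilon)s}h^{\epsilon m}$. It follows that
\[
\Psi_h(x)\geqslant C^{-1}\Gamma_n^{s_1}\qquad\text{for }|x|>R_n .
\]
Let $j\geqslant\Gamma_n$. Then $\tau_j\geqslant n$, so all the steps of cycle $j$ are at most $h$. By construction, the sum of $\gamma_{k+1}\one_\BB(\X_k)$ over this cycle is at most $2$. We apply optional stopping to the first inequality of (\ref{eq:drift}), and we use $\Psi_h\leqslant C$ on $\BB$. This gives
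\begin{equation}\label{eq:height}
\PP\Big(\max_{\tau_j\leqslant k<\tau_{j+1}}|\X_k|>R_n\ \Big|\ \mathcal G_j\Big)\leqslant C\Gamma_n^{-s_1}.
\end{equation}

\paragraph{Step 3. Length of a cycle.}
By (\ref{eq:return}) and Markov's inequality, from any point of $\{|x|\leqslant R_n\}$ the scheme enters $\BB$ within a time $2(1+R_n^2)$ with probability at least $1/2$. The steps are at most $1$. Hence, by the Markov property, for every $i\in\N$,
\[
\PP\Big(\max_{\tau_j\leqslant k<\tau_{j+1}}|\X_k|\leqslant R_n,\ \Gamma_{\tau_{j+1}}-\Gamma_{\tau_j}>2+i(2R_n^2+3)\ \Big|\ \mathcal G_j\Big)\leqslant2^{-i}.
\]
We take $i=\lceil\Gamma_n^{\delta/2}\rceil$. By (\ref{eq:Rsmall}), $2+i(2R_n^2+3)\leqslant\Gamma_n^\delta$ for $n$ large. Together with (\ref{eq:crit}) and (\ref{eq:height}), this shows that, for $n$ large and $j\geqslant\Gamma_n$,
\[
\PP\big(Y_j>C\Gamma_n^{1+2\delta}\mid\mathcal G_j\big)\leqslant C\Gamma_n^{-s_1}.
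\]
Since $\Gamma_{n+1}/\Gamma_n\to1$ and $s_1>1+2\delta$, there exists $\rho\in(1,2)$ such that
\begin{equation}\label{eq:tail}
\PP(Y_j>y\mid\mathcal G_j)\leqslant Cy^{-\rho}\qquad\text{for }1\leqslant y\leqslant j.
\end{equation}

\paragraph{Step 4. Almost sure bound.}
Let $Y'_j=Y_j\wedge j$. By (\ref{eq:tail}) and the Borel--Cantelli lemma, $a.s.$ $Y'_j=Y_j$ for $j$ large. Moreover, $\E[Y'_j\mid\mathcal G_j]\leqslant C$ and $\E[(Y'_j)^2]\leqslant Cj^{2-\rho}$. The martingale $\sum_{j\geqslant1}j^{-1}(Y'_j-\E[Y'_j\mid\mathcal G_j])$ is thus bounded in $L^2$, and Kronecker's lemma gives
\[
\limsup_{J\to+\infty}\frac1J\sum_{j\leqslant J}Y_j\leqslant C\qquad a.s.
\]
For $\tau_J\leqslant n<\tau_{J+1}$, we have $\Gamma_n\geqslant J$, and $\Gamma_n\nu_n(|f|^{1+\delta})$ is at most $\sum_{j\leqslant J}Y_j$ plus the contribution of the indices before $\tau_0$. Point A follows.

\paragraph{Step 5. Identification of the limit.}
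We follow the martingale argument of \cite{LP02,PR20}. By (\ref{eq:Rsmall}), point A applies to $V^2$. So, $a.s.$, $\sup_n\nu_n(V^2)<+\infty$, and $(\nu_n)$ is tight.

Let $g\in\mathcal C^\infty_K$ and $M_n=\sum_{k\leqslant n}\big(g(\X_k)-Q_{\gamma_k}g(\X_{k-1})\big)$. Since $g$ is Lipschitz, $\mathfrak B(\phi)$ gives $\langle M\rangle_n\leqslant C\Gamma_n\nu_n(V)$. Hence $M_n=o(\Gamma_n)$ $a.s.$, and
\[
\sum_{k=1}^n\gamma_k\widetilde A_{\gamma_k}g(\X_{k-1})=g(\X_n)-g(\X_0)-M_n=o(\Gamma_n)\qquad a.s.
\]
The generator $\LL$ with coefficients frozen at $x$ satisfies $\|\LL^2g\|_\infty\leqslant CV(x)^2$. Dynkin's formula, applied twice, then gives $|\widetilde A_\gamma g-A_\gamma g|\leqslant C\gamma V^2$. Moreover $|A_\gamma g-Ag|\leqslant Cr_\gamma$ and $r_\gamma\leqslant CV$. By $\mathcal U$, we deduce that $\|(\widetilde A_\gamma g-Ag)/V^2\|_\infty\to0$ as $\gamma\to0$. Therefore $\nu_n(Ag)\to0$ $a.s.$

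We apply this to a countable subset of $\mathcal C^\infty_K$ which is dense for the $\mathcal C^2$ norm. The function $Ag$ is continuous, and $|Ag|\leqslant C\|g\|_{\mathcal C^2}V$ with $C$ independent of $g$. So, $a.s.$, every weak limit $\nu_\infty$ of $(\nu_n)$ satisfies $\nu_\infty(V)<+\infty$ and $\nu_\infty(Ag)=0$ for all $g\in\mathcal C^\infty_K$. By $\mathcal U$, $\nu_n$ converges weakly to $\nu$. Point A provides the uniform integrability of $f$, and point B follows.\qed

\subsection{Proof of Corollary \ref{cor}}

We may assume $\mu>0$. Case A follows from (\ref{eq:Rsmall}). For $\gamma_n=\gamma_1n^{-\theta}$, the ratio $\log(1/\gamma_n)/\log\Gamma_n$ tends to $\varrho=\theta/(1-\theta)$. Hence, for $|x|=R_n(s)$,
\begin{equation}\label{eq:polsteps}
\exp(\mu V(x)^p)=\Gamma_n^{\mu S(s)/\lambda+o(1)},\qquad S(s)=\max_{m\in\N}\Lambda^{2pm}(s-m\varrho).
\end{equation}
The function $S$ is continuous on $(0,+\infty)$. For $\Lambda=3$ we have $S(1)=s^*(p,\theta)$, which gives case B. In case C, $\mathcal J(\Lambda)$ holds for every $\Lambda\in(1,3)$, and $S(1)=1$ as soon as $\Lambda^{2p}\leqslant e^\varrho$.

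In case D, we take $\Lambda=3$. We have $\log\Gamma_n\sim\log n$ and $\log R_n(s)\sim s\log3\,\log n/(\theta\log\log n)$. For the lower bound, take $m=\lfloor(s\log\Gamma_n-1)/\log(1/\gamma_n)\rfloor$ in (\ref{eq:R}). Hence, for $|x|=R_n(s)$,
\begin{equation}\label{eq:logsteps}
|x|^{\mu\log\log|x|}=\Gamma_n^{\mu s\log3/\theta+o(1)},
\end{equation}
and it suffices to take $s>1$ close to $1$.\qed

\section{Optimality - Three examples}\label{sec:opt}

\subsection{Presentation and main results}

In this section, $\Lambda=3$. The examples are pure jump processes with bounded intensity. This means that $\pi$ is finite, $\zeta\leqslant1$, $F_\gamma=F$, $\sigma=0$ and $b(x)=\int yK(x,dy)$, so that
\[
Af(x)=\int\big(f(x+y)-f(x)\big)K(x,dy).
\]
In each example, $A$ is a bounded operator on $\mathcal C_0(\R^d)$ and the process is Feller. A step of length $\gamma$ adds to $x$ all the points of a Poisson process with intensity $\gamma K(x,\cdot)$.

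\paragraph{An extremal process.}
Let $\pi_0$ be the probability on $\R^d$ with density proportional to $W^{-1}V^{-d}$. We consider
\begin{equation}\label{eq:ex1}
Af(x)=f(-x)+f(x/2)-2f(x)+\frac{\pi_0(f)-f(x)}{V(x)}.
\end{equation}
The jumps $-2x$ and $-x/2$ occur at rate $1$. The jumps $z-x$ are proposed according to $\pi_0(dz)$ and censored by $\zeta=1/V(x)$.

\begin{theorem}\label{th:sharp}
Let $d\geqslant1$, $p>0$ and $\lambda>0$. The process (\ref{eq:ex1}) satisfies $\mathcal H(p,\lambda)$ and $\mathcal U$, and $\nu(W)<+\infty$. For every step sequence and every $s\in(0,1)$, $a.s.$ for $n$ large enough,
\begin{equation}\label{eq:lower}
\nu_n\big(\{|x|\geqslant R_n(s)\}\big)\geqslant1/\Gamma_n .
\end{equation}
Consequently, $\nu_n(f)\to+\infty$ $a.s.$ for every Borel function $f\geqslant0$ such that, for some $s\in(0,1)$,
\[
\frac1{\Gamma_n}\inf_{|x|\geqslant R_n(s)}f(x)\to+\infty .
\]
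In particular, the bounds $\lambda/s^*(p,\theta)$ and $\theta/\log3$ in cases B and D of Corollary \ref{cor} cannot be increased.
\end{theorem}

\paragraph{The Metropolis process.}
Let $\lambda_0>0$ and $U=\lambda_0V^p$. We take $F=\R^d$ and
\begin{equation}\label{eq:ex2}
\pi(dz)=e^{-|z|}dz,\qquad c(z,x)=z,\qquad\zeta(z,x)=1\wedge e^{U(x)-U(x+z)}.
\end{equation}
This process is reversible with respect to the probability $\nu$ with density proportional to $e^{-U}$.

\begin{theorem}\label{th:metro}
Let $d\geqslant1$, $p>1/2$ and $\gamma_n=\gamma_1n^{-\theta}$ with $\theta\in(0,1)$. The process (\ref{eq:ex2}) satisfies $\mathcal U$, and it satisfies $\mathcal H(p,\lambda)$ for every $\lambda<\lambda_0$. Moreover, $a.s.$,
\[
\lim_{n\to+\infty}\nu_n\big(e^{\mu V^p}\big)=
\begin{cases}
\nu\big(e^{\mu V^p}\big)&\text{if }\mu<\lambda_0/s^*(p,\theta),\\
+\infty&\text{if }\mu>\lambda_0/s^*(p,\theta).
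\end{cases}
\]
\end{theorem}

For $\nu=\mathcal N(0,I_d)$ and $\theta=1/3$, the threshold is $\mu=1/9$, whereas $e^{\mu|x|^2}$ is $\nu$-integrable for every $\mu<1/2$. So the algorithm diverges for some smooth functions in $L^4(\nu)$.

\paragraph{A process with compactly supported invariant law.}
For $d=1$, we consider
\begin{equation}\label{eq:ex3}
Af(x)=f\Big(\frac{x+1}2\Big)+f\Big(\frac{x-1}2\Big)-2f(x).
\end{equation}
The uniform law $\nu$ on $[-1,1]$ is invariant. There is no censoring here, and the constant step scheme is a random linear recursion of the kind studied in \cite{Kes}.

\begin{theorem}\label{th:poly}
The process (\ref{eq:ex3}) satisfies $\mathcal U$, and it satisfies $\mathcal H(p,\lambda)$ for all $p,\lambda>0$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item If $f$ is continuous with polynomial growth, then $\nu_n(f)\to\nu(f)$ $a.s.$ for every step sequence.
\item Let $f\geqslant0$ be a Borel function such that $\log f(x)/\log|x|\to+\infty$ as $|x|\to+\infty$. There exists a positive sequence $\underline\gamma_n\to0$ such that $\nu_n(f)\to+\infty$ $a.s.$ for every step sequence which satisfies $\gamma_n\geqslant\underline\gamma_n$ for $n$ large.
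\end{enumerate}
\end{theorem}

\begin{remark}
To identify the limit, \cite{PR} uses the condition $\limsup_{|x|\to+\infty}|c(z,x)|/|x|<1$ for each $z$. Theorem \ref{th:main} does not need it. It fails for (\ref{eq:ex1}), but it holds for (\ref{eq:ex2}) and (\ref{eq:ex3}), so it does not prevent the loss.
\end{remark}

Let us check $\mathcal U$ for the three examples. Points i and ii are clear. If $\nu(Ag)=0$ for every $g\in\mathcal C^\infty_K$, then the finite signed measure $\nu A$ vanishes, so $\nu$ is invariant for $e^{tA}$. In (\ref{eq:ex3}), the invariant law is unique because every jump halves the distance between two solutions driven by the same noise. In (\ref{eq:ex1}) and (\ref{eq:ex2}), every nonzero finite invariant measure charges all the sets of positive Lebesgue measure. If $\nu_1\neq\nu_2$ were two invariant laws, then $(\nu_1-\nu_2)_+$ and $(\nu_1-\nu_2)_-$ would be two mutually singular measures of this kind, which is impossible. The existence of $\nu$ for (\ref{eq:ex1}) is checked in Section \ref{sec:proofsharp}.

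\subsection{A lower bound on the time spent in the tails}

Consider a pure jump process which satisfies $\mathcal H(p,\lambda)$ and $K(x,\R^d)\leqslant\bar q$ for all $x$, and fix a step sequence. By Theorem \ref{th:main} applied to $V$, there is a deterministic ball $\BB$ such that
\begin{equation}\label{eq:half}
\liminf_n\nu_n(\BB)>1/2\qquad a.s.
\end{equation}
For Borel sets $D$ and $D'$, we write $D\xrightarrow{k,\kappa}D'$ if, for every $x\in D$, there is a Borel set $J$ such that
\[
K(x,J)\geqslant\kappa\qquad\text{and}\qquad x+y_1+\cdots+y_k\in D'\quad\text{for all }y_1,\ldots,y_k\in J.
\]

\begin{lemma}\label{lem:chain}
Let $s<1$, and let $\mathcal I$ be a set of positive integers such that $\sum_{n\in\mathcal I}\Gamma_n^{-a}<+\infty$ for some $a>0$. Assume that for every large $n\in\mathcal I$ there is a chain, which may depend on $n$,
\[
\BB=D_0\xrightarrow{k_1,\kappa_1}D_1\xrightarrow{k_2,\kappa_2}\cdots\xrightarrow{k_\ell,\kappa_\ell}D_\ell ,
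\]
with $1\leqslant k_i\leqslant8$, $\ell=o(\log\Gamma_n)$ and
\[
\prod_{i=1}^\ell\gamma_n^{k_i-1}\kappa_i^{k_i}\geqslant\Gamma_n^{-s-o(1)}.
\]
Then, $a.s.$, $\nu_n(D_\ell)\geqslant1/\Gamma_n$ for every large enough $n\in\mathcal I$.
\end{lemma}

\begin{proof}
Fix $n_0$ with $\gamma_{n_0}\leqslant1$, and fix a large $n\in\mathcal I$. The \emph{block} starting at an index $k\geqslant n_0$ is the shortest run of consecutive steps after $k$ whose total length is at least $1$. Its length is at most $2$.

Consider a block which ends no later than $n$ and which starts at a point $x\in D_{i-1}$, and let $J$ be the corresponding set of jumps. The probability that the block contains exactly $k_i$ jumps, all in the same step and all in $J$, is at least
\[
e^{-2\bar q}\sum_{j\text{ in the block}}\frac{(\gamma_j\kappa_i)^{k_i}}{k_i!}\geqslant\frac{e^{-2\bar q}}{8!}\,\gamma_n^{k_i-1}\kappa_i^{k_i}.
\]
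On this event, the block ends in $D_i$. The probability that a block contains no jump is at least $e^{-2\bar q}$.

A \emph{trial} consists of $\ell+1$ consecutive blocks. The first trial starts at the first visit to $\BB$ from $n_0$ on. Each later trial starts at the first visit to $\BB$ from the end of the previous one on. A trial succeeds if the scheme stays in $D_\ell$ during its last block. Whether a trial ends by the index $n$ is known when it starts. If it does, its conditional probability of success is at least
\[
C^{-\ell-1}\prod_{i=1}^\ell\gamma_n^{k_i-1}\kappa_i^{k_i}\geqslant\Gamma_n^{-s-o(1)}.
\]
Let $N=\lfloor\Gamma_n/(5\ell+5)\rfloor$. The probability that the first $N$ trials all end by $n$ and all fail is then at most $\exp(-\Gamma_n^{1-s-o(1)})$. This is summable over $\mathcal I$, so $a.s.$ the event occurs for finitely many $n\in\mathcal I$ only.

All the time spent in $\BB$ after $n_0$ lies within trials, and a trial lasts at most $2\ell+2$. By (\ref{eq:half}), $a.s.$ for $n$ large, at least $N$ trials end by $n$. One of them succeeds, and its last block contributes at least $1$ to $\Gamma_n\nu_n(D_\ell)$.
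\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}\label{sec:proofsharp}

\paragraph{Step 1. The assumptions.}
We have $\pi_0(W)<+\infty$, and $\mathfrak B(\phi)$ holds with $\phi(v)=v$. Moreover,
\[
AV(x)\leqslant\pi_0(V)-\tfrac34|x|^2,\qquad AW(x)\leqslant\pi_0(W)+W(x/2)-W(x)\leqslant C-\tfrac12W(x).
\]
So $\mathcal H(p,\lambda)$ holds. The last bound gives $e^{tA}W\leqslant e^{-t/2}W+2C$. By the Krylov--Bogoliubov argument, there is an invariant law $\nu$ with $\nu(W)\leqslant2C$.

\paragraph{Step 2. The chain.}
Let $n_j$ be the first index $n$ such that $\Gamma_n\geqslant j$, and let $\mathcal I=\{n_j:j\geqslant1\}$. For $n\in\mathcal I$ large, let $m$ achieve the maximum in (\ref{eq:R}), and define $r>0$ by $\lambda r^{2p}=\log(\Gamma_n^s\gamma_n^m)$. Then $R_n(s)=3^mr$ and $m=o(\log\Gamma_n)$. We set $D_i=\{|x|\geqslant3^{i-1}r\}$ for $1\leqslant i\leqslant m+1$.

We have $\BB\xrightarrow{1,\kappa_1}D_1$ with $\kappa_1=\pi_0(D_1)/\sup_\BB V$. Integrating over $\{r\leqslant|z|\leqslant r+1\}$ and using $\lambda r^{2p}\leqslant\log\Gamma_n$, we obtain
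\[
\kappa_1\geqslant C^{-1}\big(1+(r+1)^2\big)^{-d}\exp\big(-\lambda(1+(r+1)^2)^p\big)=e^{-\lambda r^{2p}}\,\Gamma_n^{-o(1)}.
\]
Next, $D_i\xrightarrow{2,1}D_{i+1}$, with $J=\{-2x\}$. The product in Lemma \ref{lem:chain} is $\gamma_n^m\kappa_1\geqslant\Gamma_n^{-s-o(1)}$. So (\ref{eq:lower}) holds along $\mathcal I$, for every $s\in(0,1)$.

\paragraph{Step 3. Conclusion.}
Let $s<s'<1$. For $j$ large and $n_j\leqslant n<n_{j+1}$, we have $\gamma_n\leqslant\gamma_{n_j}$ and $\Gamma_n^s\leqslant\Gamma_{n_j}^{s'}$, so that $R_n(s)\leqslant R_{n_j}(s')$. Since $\Gamma_n\nu_n\geqslant\Gamma_{n_j}\nu_{n_j}$, Step 2 applied to $s'$ gives (\ref{eq:lower}) for all large $n$. The divergence criterion is an immediate consequence. The last assertion follows from (\ref{eq:polsteps}) and (\ref{eq:logsteps}), with $s<1$ close to $1$.\qed

\subsection{Proof of Theorem \ref{th:metro}}

\paragraph{Step 1. The assumptions and the convergence.}
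The left-hand side of $\mathfrak B(\phi)$ is bounded. For the mean reversion we use, as is classical for Metropolis algorithms \cite{RT}, a negative power of the target density. By rotation invariance, we may take $x=(r,0,\ldots,0)$. Let $\Delta=U(x+z)-U(x)$. Since $p>1/2$, as $r\to+\infty$ we have $\Delta\to+\infty$ if $z_1>0$ and $\Delta\to-\infty$ if $z_1<0$. For $\lambda<\lambda_0$, dominated convergence gives
\begin{align*}
\frac{AV(x)}r&=\int\Big(2z_1+\frac{|z|^2}r\Big)(1\wedge e^{-\Delta})\,\pi(dz)\longrightarrow2\int_{z_1<0}z_1\,\pi(dz)<0,\\
\frac{AW(x)}{W(x)}&=\int\big(e^{\lambda\Delta/\lambda_0}-1\big)(1\wedge e^{-\Delta})\,\pi(dz)\longrightarrow-\pi(z_1<0)<0 .
\end{align*}
The second integrand is bounded by $1$ in absolute value, so $AW$ is also locally bounded. Hence $\mathcal H(p,\lambda)$ holds with $\phi(v)=\sqrt v$. If $\mu<\lambda_0/s^*$, the convergence follows from case B of Corollary \ref{cor}, with $\lambda$ close to $\lambda_0$.

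\paragraph{Step 2. Two accepted jumps in one step.}
Let $|x|\geqslant2$ and $u=x/|x|$, and let
\[
J=\big\{y:\ |x+y+(|x|-1)u|\leqslant1\big\}.
\]
For $y\in J$, we have $|x+y|\leqslant|x|$. Hence $\zeta(y,x)=1$ and $|y|\leqslant2|x|$, so that $K(x,J)\geqslant C^{-1}e^{-2|x|}$. For $y_1,y_2\in J$, the point $x'=x+y_1+y_2$ is at distance at most $2$ from $-(3|x|-2)u$. Therefore
\begin{equation}\label{eq:triple}
3(|x|-2)\leqslant|x'|-2\qquad\text{and}\qquad|x'|\leqslant3|x|.
\end{equation}

\paragraph{Step 3. The divergence.}
Let $\mu>\lambda_0/s^*$ and $\varrho=\theta/(1-\theta)$. We can fix $m\in\N$ and $s<1$ such that $\mu\,9^{pm}(s-m\varrho)>\lambda_0$. We define $r=r_n$ by $\lambda_0r^{2p}=(s-m\varrho)\log\Gamma_n$. Since $p>1/2$, we have $r=o(\log\Gamma_n)$. Let
\[
D_i=\big\{3^{i-1}r+2\leqslant|x|\leqslant3^{i-1}(r+3)\big\},\qquad1\leqslant i\leqslant m+1.
\]
Since $\zeta(z,x)\geqslant e^{-U(x+z)}$, we have $\BB\xrightarrow{1,\kappa_1}D_1$ with
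\[
\kappa_1=C^{-1}\exp\big(-r-\lambda_0(1+(r+3)^2)^p\big)=\Gamma_n^{-(s-m\varrho)+o(1)}.
\]
By (\ref{eq:triple}), $D_i\xrightarrow{2,\kappa}D_{i+1}$ with $\kappa=C^{-1}\exp(-2\cdot3^m(r+3))=\Gamma_n^{o(1)}$. As $\gamma_n=\Gamma_n^{-\varrho+o(1)}$, the product in Lemma \ref{lem:chain} is $\kappa_1(\gamma_n\kappa^2)^m=\Gamma_n^{-s+o(1)}$. We apply the lemma with $\mathcal I=\{1,2,\ldots\}$. It shows that, $a.s.$ for $n$ large,
\[
\nu_n\big(e^{\mu V^p}\big)\geqslant\frac{\exp(\mu\,9^{pm}r^{2p})}{\Gamma_n}=\Gamma_n^{\mu9^{pm}(s-m\varrho)/\lambda_0-1},
\]
and the right-hand side tends to $+\infty$.\qed

\subsection{Proof of Theorem \ref{th:poly}}

We have $AV(x)=\frac12-\frac32x^2$, and $AW(x)\leqslant0$ for $|x|\geqslant1$. So $\mathcal H(p,\lambda)$ holds with $\phi(v)=v$, and point A follows from Corollary \ref{cor}.

We prove point B. The jumps from $x$ are $y=(\pm1-x)/2$, each at rate $1$, and $x+8y=\pm4-3x$. For one of the two signs, $|x+8y|=3|x|+4$. With $D_i=\{|x|\geqslant3^i\}$, we thus have $\BB\xrightarrow{8,1}D_1$ and $D_i\xrightarrow{8,1}D_{i+1}$ for every $i\geqslant1$.

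Let $m_n$ be the smallest integer $m\geqslant1$ such that $f\geqslant n^2$ on $D_m$. The assumption on $f$ implies that $m_n=o(\log n)$. Hence
\[
\underline\gamma_n:=n^{-1/(16m_n)}\longrightarrow0 .
\]
Consider a step sequence with $\gamma_n\geqslant\underline\gamma_n$ for $n$ large, for instance $\gamma_n=\sup_{k\geqslant n}\underline\gamma_k$. For $n$ large,
\[
\Gamma_n\geqslant n\gamma_n\geqslant n^{15/16}\qquad\text{and}\qquad\gamma_n^{7m_n}\geqslant n^{-7/16}\geqslant\Gamma_n^{-1/2}.
\]
Lemma \ref{lem:chain} applies with $\mathcal I=\{1,2,\ldots\}$, $\ell=m_n$ and $s=1/2$. We conclude that, $a.s.$ for $n$ large, $\nu_n(f)\geqslant n^2/\Gamma_n\geqslant n/\gamma_1$.\qed

\end{document}
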